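# Sharp iteration complexity of the AZHS modification of the Dai–Liao conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this study, we determine how far the convergence analysis of the AZHS conjugate gradient method of Alhawarat et al. can be improved for uniformly convex functions. Let $m$ be the convexity modulus, $L$ the Lipschitz constant of the gradient, and $\kappa=L/m$. We fix strong Wolfe constants $\delta<\sigma<1/2$ and assume that $L\ge2\max\{1,m\}$ and $m\ge m_0$ for a fixed $m_0>\sigma/(1-\sigma)$. For small $\varepsilon$, the worst-case number of iterations needed to reduce the error by the factor $\varepsilon$, over all dimensions and all strong Wolfe steps, has exact order $(L+\kappa^{3/2})\ln(1/\varepsilon)$. Steepest descent needs only $O(\kappa\ln(1/\varepsilon))$ iterations. The term $L$ is attained in two variables, with the exact line search and $\kappa=2$. The term $\kappa^{3/2}$ is caused by the modified Dai–Liao term: when that term is deleted, the exact order becomes $L\ln(1/\varepsilon)$.

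## 1- Introduction

Conjugate gradient (CG) methods store only a few vectors, which makes them a standard choice for the large-scale problem

$$\min f(x),\quad x\in\mathbb R^n .$$

Writing $g_k=\nabla f(x_k)$, a CG method computes

$$x_{k+1}=x_k+\alpha_kd_k,\quad k=1,2,\ldots, \tag{1}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2). \tag{2}$$

The step size $\alpha_k>0$ is exact if it minimizes $f$ along $d_k$. Usually it is only required to satisfy the strong Wolfe–Powell (SWP) conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k, \tag{3}$$

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|. \tag{4}$$

Let $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The Hestenes–Stiefel [1], Fletcher–Reeves (FR) [2], Polak–Ribière–Polyak (PRP) [3] and Dai–Yuan [4] parameters are

$$\beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\quad \beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\quad \beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\quad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}.$$

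Dai and Liao [5] introduced

$$\beta_k^{DL}=\beta_k^{HS}-t\,\frac{g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad t\ge0 .$$

Alhawarat et al. [6] proposed the AZPRP formula, whose restart test uses $\mu_k=\|s_{k-1}\|/\|y_{k-1}\|$ as an estimate of $1/L$. Alhawarat et al. [7] combined this test with a Dai–Liao parameter proportional to $\mu_k$ to obtain the AZHS method. Their analysis concerns sufficient descent and the property $\liminf\|g_k\|=0$. It gives no rate, and it leaves the influence of $L$ on efficiency for future work.

The benchmark for rates is steepest descent. With exact steps, its worst-case reduction factor is $((\kappa-1)/(\kappa+1))^2$, as shown by de Klerk et al. [8]. Powell [9] observed that FR keeps a poor search angle on $\|x\|^2/2$ in the plane. Nemirovsky and Yudin [10] showed that classical CG methods can be slower than steepest descent. Das Gupta et al. [11] proved non-asymptotic bounds for PRP and FR with exact steps. They also computed examples, over at most four iterations, on which these methods do not beat steepest descent. Kuruzov et al. [12] proved a lower bound of order $\kappa\ln(1/\varepsilon)$ for CG with exact minimization over a plane.

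We prove matching upper and lower bounds for AZHS in $L$, $\kappa$ and $\varepsilon$, under Assumption 1 below. The lower bound exceeds the order $\kappa$ in two independent ways. We know of no earlier CG formula whose worst-case order has been identified as $\kappa^{3/2}$.

## 2- The AZHS formula and the main result

Let $h_k=\min\{\|g_k\|^2,\ \mu_k|g_k^Tg_{k-1}|\}$. The two cases of Eq. (11) in [7] can be written together as

$$\beta_k^{AZHS}=\frac{\|g_k\|^2-h_k}{d_{k-1}^Ty_{k-1}}-\frac{\mu_k}{\alpha_{k-1}}\,\frac{g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}}. \tag{5}$$

That equation prints $\alpha_k$, which is not available when $d_k$ is formed. We use $\alpha_{k-1}$, as do the proofs of Theorems 3.1 and 3.3 in [7].

**Algorithm 1** [7]

**Step 1.** Choose $x_1$ and set $k:=1$.

**Step 2.** Stop if $g_k=0$. Otherwise, form $d_k$ from Eqs. (2) and (5).

**Step 3.** Take any $\alpha_k$ satisfying Eqs. (3) and (4), and apply Eq. (1).

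**Step 4.** Increase $k$ by one and return to Step 2.

The *reduced method* is Algorithm 1 without the second (Dai–Liao) term of Eq. (5). With exact steps, both methods coincide with AZPRP.

Let $\mathcal F_{m,L}$ be the class of functions that have an $L$-Lipschitz gradient and are uniformly (strongly) convex with modulus $m$. Put $\kappa=L/m$ and $F_k=f(x_k)-\min f$.

**Assumption 1**

**A.** The constants $0<\delta<\sigma<1/2$ and $m_0\in(\sigma/(1-\sigma),1]$ are fixed.

**B.** $f\in\mathcal F_{m,L}$, where $m\ge m_0$ and $L\ge2\max\{1,m\}$.

The size of $m$ matters because Eq. (5) is not invariant under scaling of $f$. The condition on $m_0$ keeps the Dai–Liao term below one in absolute value. For the value $\sigma=0.1$ used in [7], it reads $m_0>1/9$.

Let $\mathcal N(\varepsilon)$ be the largest number of iterations needed to reach $F_k\le\varepsilon F_1$, over all dimensions, all $f\in\mathcal F_{m,L}$, all starting points and all SWP steps. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\delta,\sigma,m_0$.

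**Theorem 2.1** Suppose that Assumption 1 holds. There are $c$ and $C$ such that, for $0<\varepsilon\le L^{-C}$, Algorithm 1 satisfies

$$c\,(L+\kappa^{3/2})\ln\frac1\varepsilon\ \le\ \mathcal N(\varepsilon)\ \le\ C\,(L+\kappa^{3/2})\ln\frac1\varepsilon .$$

The reduced method satisfies the same bounds with $L$ in place of $L+\kappa^{3/2}$.

Section 3 proves the upper bounds, and Section 4 proves the lower bounds. Neither section uses the lemmas of [7].

## 3- Convergence analysis of $\beta_k^{AZHS}$

Assumption 1 holds throughout this section. We place the minimizer at the origin and consider iterations $1,\ldots,N$ with $F_{N+1}>0$. The following inequalities are standard:

$$\|g_k\|^2\ge2mF_k,\quad m\|x_k\|^2\le2F_k,\quad g_k^Tx_k\ge F_k,\quad \max\{m\|s_k\|^2,\|y_k\|^2/L\}\le s_k^Ty_k. \tag{6}$$

In particular, $1/L\le\mu_k\le1/m$. Define

$$a_k=-g_k^Td_k,\quad p_k=\frac{a_k}{\|d_k\|},\quad r_k=-\frac{g_k^Td_{k-1}}{a_{k-1}},\quad B_k=\beta_ka_{k-1},\quad \lambda_k=\ln\frac{F_k}{F_{k+1}}.$$

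Then $|r_k|\le\sigma$, and Eqs. (2) and (5) give

$$(1-r_k)B_k=\|g_k\|^2-h_k+\mu_kr_ka_{k-1},\qquad a_k=\|g_k\|^2+r_kB_k. \tag{7}$$

Hence

$$B_k-a_k=\mu_kr_ka_{k-1}-h_k. \tag{8}$$

For the reduced method, the term $\mu_kr_ka_{k-1}$ is absent.

**Lemma 3.1** For both methods, $a_k\ge\|g_k\|^2/(1+\sigma)\ge mF_k$, and

$$p_k\|s_k\|\le C\lambda_kF_k,\qquad \|s_k\|\|y_k\|\le C\sqrt\kappa\,\lambda_kF_k,\qquad p_k^2\le4\|y_k\|^2\le CL\lambda_kF_k. \tag{9}$$

**Proof.** We have $a_1=\|g_1\|^2$. If $a_{k-1}>0$, then Eq. (7) gives

$$a_k\ge\|g_k\|^2+\frac{r_k}{1-r_k}(\|g_k\|^2-h_k)\ge\frac{\|g_k\|^2}{1+\sigma}.$$

Eq. (3) gives $\delta p_k\|s_k\|\le F_k-F_{k+1}\le\lambda_kF_k$. The rest follows from Eq. (6) and $s_k^Ty_k=(1-r_{k+1})p_k\|s_k\|$. ∎

The ratio $\theta_k=B_k/a_k$ equals one for the Dai–Yuan method [4]. The following lemma shows that here it stays below one by a margin of order $1/L$, up to errors controlled by the decrease of $f$.

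**Lemma 3.2** There are numbers $X_k\ge0$ and $\nu_k\in[1/L,1]$, with $\nu_k=1$ whenever $\beta_k<0$, such that

$$|\theta_k|\le\exp(X_k-c\nu_k),\qquad \sum_{k=2}^NX_k\le C\Big(1+\frac{\sqrt\kappa}{m}\Big)\sum_{k=1}^N\lambda_k .$$

For the reduced method, the term $\sqrt\kappa/m$ can be omitted.

**Proof.** We treat the two methods separately.

**Case 1:** Algorithm 1. Put $\nu_k=\min\{1,\mu_k\}$ if $\beta_k\ge0$, and $\nu_k=1$ otherwise. Then $\mu_k\le\nu_k/m_0$.

If $\beta_k\ge0$, we use Eq. (8) and $h_k\ge\nu_k(\|g_k\|^2-\|g_k\|\|y_{k-1}\|)$. If $\beta_k<0$, Eq. (7) gives $r_k<0$, $a_k\ge\|g_k\|^2$ and $|B_k|\le\mu_k\sigma a_{k-1}$. Either way,

$$|B_k|-a_k\le\mu_k\sigma a_{k-1}-\nu_k\|g_k\|^2+\mu_k\|g_k\|\|y_{k-1}\|.$$

Let

$$\eta=\frac{\sigma}{(1-\sigma)m_0}<1,\qquad c_0=\frac{1-\eta}4,\qquad E_k=\Big(a_k-\frac{\|g_k\|^2}{1-\sigma}\Big)_+ .$$

Substitute $a_{k-1}\le E_{k-1}+(\|g_k\|+\|y_{k-1}\|)^2/(1-\sigma)$ and apply Young's inequality to the cross terms. Since $\mu_k\|y_{k-1}\|^2=\|s_{k-1}\|\|y_{k-1}\|$, there is a constant $C_1$ with

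$$|B_k|-a_k+2c_0\nu_k\|g_k\|^2\le\eta E_{k-1}+C_1\|s_{k-1}\|\|y_{k-1}\|. \tag{10}$$

Define $Z_1=0$ and $Z_{k+1}=\eta\min\{a_k,Z_k\}+C_1\|s_k\|\|y_k\|$. We have $E_1=0$. Also,

$$(1-\sigma)a_k-\|g_k\|^2=r_kB_k-\sigma a_k\le\sigma(|B_k|-a_k),$$

so $E_k\le\min\{a_k,(|B_k|-a_k)_+\}$. By induction, $E_k\le\min\{a_k,Z_k\}$ and the left side of Eq. (10) is at most $Z_k$.

Put $z_k=Z_k/a_k$. Using $\|g_k\|^2\ge a_k-|B_k|/2$ and $c_0\le1/4$, we obtain

$$|\theta_k|\le\frac{1-2c_0\nu_k+z_k}{1-c_0\nu_k}\le(1-c_0\nu_k)(1+2z_k).$$

Thus the first claim holds with $X_k=2\ln(1+z_k)$.

To sum these numbers, let $\bar a_k=a_k/(mF_k)\ge1$ and $w_k=Z_k/(mF_k)=\bar a_kz_k$. By Eq. (9),

$$1+w_{k+1}\le e^{\lambda_k}\big(1+\eta\bar a_k\min\{1,z_k\}\big)\big(1+C\lambda_k\sqrt\kappa/m\big).$$

Monotonicity in $\bar a_k$ and concavity of $(1+z)^{\log_2(1+\eta)}$ give

$$\frac{1+w_k}{1+\eta\bar a_k\min\{1,z_k\}}\ge\frac{1+z_k}{1+\eta\min\{1,z_k\}}\ge(1+z_k)^{1-\log_2(1+\eta)}.$$

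Therefore,

$$cX_k\le\ln(1+w_k)-\ln(1+w_{k+1})+C(1+\sqrt\kappa/m)\lambda_k .$$

The logarithms telescope, and $w_1=0$.

**Case 2:** The reduced method. Here $B_k\ge0$ and $a_k\le2\|g_k\|^2$. By Eq. (8),

$$0\le\theta_k\le1-\frac1{2L}\Big(1-\frac{\|y_{k-1}\|}{\|g_k\|}\Big)_+\le1-\frac1{4L}+X_k,\qquad X_k=\frac1{4L}\min\Big\{1,\frac{\|y_{k-1}\|^2}{\|g_k\|^2}\Big\}.$$

Take $\nu_k=1/L$. Eqs. (6) and (9) give $X_k\le\min\{1,C\lambda_{k-1}e^{\lambda_{k-1}}\}\le C\lambda_{k-1}$. ∎

Let $P_k=p_k/\sqrt{mF_k}$. By Eq. (9),

$$\lambda_k\ge cP_k^2/\kappa. \tag{11}$$

Steepest descent has $P_k\ge\sqrt2$, which gives its $O(\kappa\ln(1/\varepsilon))$ bound with SWP steps. The following lemma limits the length of a block in which $P_k$ is small. Its proof pairs the search direction with the position relative to the minimizer, an idea that goes back to [10] (see also [13]).

**Lemma 3.3** There is a constant $P_*\in(0,1]$ with the following property. Let $J=\{i,\ldots,j\}\subset\{2,\ldots,N\}$ satisfy $P_{i-1}\ge P_*$, $\max_JP_k<P_*$ and $\min_JP_k<P_*/3$. Then

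$$|J|\le CL\sum_{k\in J}(X_k+\lambda_k).$$

**Proof.** Let $b_k=\beta_k\|d_{k-1}\|/\|d_k\|=\theta_kp_k/p_{k-1}$ and $\rho_k=1-b_k^2$. Squaring $d_k+g_k=\beta_kd_{k-1}$ shows that, for $k\in J$,

$$0\le\rho_k=\frac{2a_k-\|g_k\|^2}{\|d_k\|^2}\le\frac{p_k^2}{\|g_k\|^2}\le\frac12 .$$

Hence $\ln|b_k|\ge-\rho_k$, and Lemma 3.2 gives

$$\ln(P_{k-1}/P_k)\le\rho_k+X_k-c\nu_k .$$

Put $Y=\sum_J(\rho_k+X_k)$. We sum this inequality over $J$, then sum it up to the index of the smallest $P_k$, and finally sum its positive parts. This gives

$$c\sum_J\nu_k\le Y,\qquad 1\le Y,\qquad \sum_{k=i+1}^j(P_{k-1}-P_k)_+\le P_*Y. \tag{12}$$

Let $v_k=-\sqrt{m/F_{k+1}}\;d_k^Tx_{k+1}/\|d_k\|$, so that $|v_k|\le\sqrt2$. Multiplying Eq. (2) by $x_k^T$ yields

$$\frac{g_k^Tx_k}{\|d_k\|}=\sqrt{\frac{F_k}m}\,\big(e^{-\lambda_k/2}v_k-b_kv_{k-1}\big)+\|s_k\|.$$

Multiply this by $p_k/F_k$. Using $g_k^Tx_k\ge F_k$, $p_k/\|d_k\|\ge\rho_k/2$ and Eq. (9), we obtain

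$$\rho_k/2\le P_k(v_k-v_{k-1})+\sqrt2P_*(1-b_k)+C\lambda_k .$$

Here $1-b_k\le\rho_k+2\nu_k$, because $\nu_k=1$ when $b_k<0$. Summation by parts and Eq. (12) give

$$\sum_JP_k(v_k-v_{k-1})\le2\sqrt2P_*(1+Y)\le4\sqrt2P_*Y.$$

Thus $\sum_J\rho_k\le CP_*Y+C\sum_J\lambda_k$, with $C$ independent of $P_*$. Choosing $CP_*\le1/2$ gives $Y\le C\sum_J(X_k+\lambda_k)$. Finally, $|J|\le L\sum_J\nu_k\le CLY$. ∎

**Theorem 3.1** Under Assumption 1, Algorithm 1 satisfies

$$F_{N+1}\le F_1\exp\Big(-\frac{cN}{L+\kappa^{3/2}}\Big),$$

and the reduced method satisfies $F_{N+1}\le F_1\exp(-cN/L)$.

**Proof.** Split the indices $k\le N$ with $P_k<P_*$ into maximal blocks. No block contains $k=1$, since $P_1\ge\sqrt2$. Apply Lemma 3.3 to each block in which $P_k$ falls below $P_*/3$. Every other index has $\lambda_k\ge c/\kappa$ by Eq. (11). Hence

$$N\le C(\kappa+L)\sum_{k=1}^N\lambda_k+CL\sum_{k=2}^NX_k .$$

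Now use Lemma 3.2, together with $\kappa\le L/m_0$ and $L\sqrt\kappa/m=\kappa^{3/2}$. ∎

## 4- Lower bounds

Both examples prescribe points, gradients and values, and then use the theorem of Taylor et al. [14, Theorem 4]. Its extension to countable data is stated in [12, Lemma 3.4].

**Lemma 4.1** [14, 12] Let $0<m<L$, and let $(x_i,g_i,f_i)$ be a finite, or bounded countable, family in $\mathbb R^n\times\mathbb R^n\times\mathbb R$. Suppose that, for all $i,j$,

$$\mathcal B_{ij}:=f_i-f_j-g_j^T(x_i-x_j)\ge\frac m2\|x_i-x_j\|^2+\frac{\|g_i-g_j-m(x_i-x_j)\|^2}{2(L-m)}. \tag{13}$$

Then some $f\in\mathcal F_{m,L}$ satisfies $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$.

We always include the triple $(x_\infty,g_\infty,f_\infty)=(0,0,0)$, so that $F_k=f_k$.

### *4.1 A function of two variables with condition number two*

The example starts from Powell's spiral [9] and tilts the gradients slightly, so that the search angle deteriorates.

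**Theorem 4.1** Let $L\ge2$ and $0<\delta<\sigma<1/2$. There are $f\in\mathcal F_{L/2,L}$ on $\mathbb R^2$ and a starting point for which the exact steps of both methods satisfy Eqs. (3) and (4), and

$$F_{N+1}\ge L^{-C}e^{-CN/L}F_1\quad\text{for all }N .$$

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$. Put $\Lambda=3L/4$ and $\tau=\min\{10^{-3},(1-2\delta)/4\}$. Starting from $z_1=1$, $T_1=0$ and $\tau_1=\tau$, define $\phi_k=\operatorname{arccot}T_k$ and

$$x_k=(1+\mathrm i\tau_k)z_k,\quad g_k=\Lambda z_k,\quad d_k=\Lambda(-1+\mathrm iT_k)z_k,\quad f_k=\Lambda|x_k|^2/2,$$

$$z_{k+1}=(\cos\phi_k+\tau_k\sin\phi_k)e^{\mathrm i\phi_k}z_k,\quad \tau_{k+1}=\tau\sin\phi_k,\quad T_{k+1}=(1-\mu_{k+1})T_k+\tau_k .$$

Then $d_k$ has the direction of $\mathrm iz_{k+1}$, so $g_{k+1}^Td_k=0$. Also, $p_k=\Lambda|z_k|\sin\phi_k$. The step $s_k$ is parallel to $d_k$, with signed length

$$|z_k|(\sin\phi_k-\tau_k\cos\phi_k)+|z_{k+1}|\tau_{k+1}.$$

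*The iteration.* We show by induction that $\frac\tau4\sin\phi_k\le\tau_k\le2\tau\sin\phi_k$. This holds for $k=1$. If it holds for $k$, then

$$1-\big(1-\tfrac\tau4\big)\sin^2\phi_k\le\frac{|z_{k+1}|}{|z_k|}\le1-\tfrac14\sin^2\phi_k,\qquad (1-2\tau)p_k\le\Lambda\|s_k\|\le(1+\tau)p_k. \tag{14}$$

The errors $e_k=g_k-\Lambda x_k$ satisfy $|e_k|\le2\tau p_k$ and $|e_{k+1}|\le\tau p_k$. Hence $p_k\le\|y_k\|\le\Lambda\|s_k\|+3\tau p_k$, which gives

$$1/L\le\mu_{k+1}\le3/(2L)\le3/4 .$$

Thus $T_k/4\le T_{k+1}\le T_k+\tau$. It follows that $1/4\le\sin\phi_k/\sin\phi_{k+1}\le2$, and the induction is complete.

Since $g_{k+1}^Tg_k=\|g_{k+1}\|^2T_k/(T_k+\tau_k)$, Eq. (5) gives

$$\frac{\beta_{k+1}\|d_k\|}{\|g_{k+1}\|}=\Big(1-\frac{\mu_{k+1}T_k}{T_k+\tau_k}\Big)(T_k+\tau_k)=T_{k+1}.$$

Therefore, the $d_k$ are the directions of both methods. Eq. (3) holds because

$$f_k-f_{k+1}=\tfrac\Lambda2\|s_k\|^2+e_{k+1}^Ts_k\ge(\tfrac12-2\tau)p_k\|s_k\|.$$

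*The rate.* Squaring the recursion for $T_k$ gives

$$\Big(1-\frac3{2L}\Big)^2T_k^2+\frac{\tau^2}{16}\le T_{k+1}^2\le\Big(1-\frac1L\Big)T_k^2+5\tau .$$

Hence $T_k^2\le5\tau L$, and $w_k=1+T_k^2=\sin^{-2}\phi_k$ satisfies

$$|w_{k+1}-w_k|\le1,\qquad w_k\ge c\min\{k,L\}. \tag{15}$$

By Eq. (14), $-\ln|z_{N+1}|\le C\sum_{k\le N}1/w_k\le C(\ln L+N/L)$. This is the stated bound.

*The function.* Fix $i<j<\infty$ and put $b=\max\{\sin\phi_i,\sin\phi_{j-1}\}$. We claim that $|z_i-z_j|\ge b|z_i|/8$. If $\sum_{k=i}^{j-1}\phi_k\le\pi$, the distance from $z_i$ to the ray through $z_j$ is already at least $b|z_i|$.

Suppose that the sum exceeds $\pi$. If $\sin\phi_k\ge b/2$ for all $i\le k<j$, then $\sum\sin^2\phi_k\ge(b/\pi)\sum\phi_k\ge b$. If not, $w_k$ moves between $b^{-2}$ and a value above $4b^{-2}$. By Eq. (15), at least $3b^{-2}$ of the indices then have $w_k\le4b^{-2}$. In both situations $\sum\sin^2\phi_k\ge3b/4$. Eq. (14) gives $|z_j|\le(1-b/8)|z_i|$, which proves the claim.

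Since $|e_i|+|e_j|\le3\tau\Lambda b|z_i|$, we obtain $|x_i-x_j|\ge b|z_i|/16$ and

$$|e_i|+|e_j|\le36\tau L|x_i-x_j|.$$

The last inequality also holds for $j=\infty$, with $e_\infty=0$. For $m=L/2$, Eq. (13) now follows, in either order of the indices, from

$$\tfrac38-36\tau\ge\tfrac14+\big(\tfrac14+36\tau\big)^2 .$$

Lemma 4.1 completes the proof. ∎

On the same function, every exact steepest descent step divides the error by at least nine [8].

### *4.2 An example driven by the Dai–Liao term*

**Theorem 4.2** Let $\delta,\sigma,m,L$ satisfy Assumption 1, and let $\sqrt\kappa\ge Cm$ for a sufficiently large constant $C$. For every $N$, there are $f\in\mathcal F_{m,L}$ in at most $N+2$ variables and a run of Algorithm 1 such that

$$F_{N+1}\ge\kappa^{-C}e^{-CN/\kappa^{3/2}}F_1 .$$

The run follows a polygon whose corners are rounded by many very short steps. After an initial phase, each round of the construction takes at least of order $\kappa$ iterations and removes a fraction $O(\kappa^{-1/2})$ of the error. This requires $p_k$ to stay small. The restart term $h_k$ tends to increase $p_k$, but the Dai–Liao term reverses this increase at inexact steps where the gradient norm drops.

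Until the final proof, the constants in $c$, $O(\cdot)$ and $\asymp$ are absolute. We choose constants $A,H,M_0,S_0,C_*$ in this order, each sufficiently large in terms of $\sigma$ and the preceding ones. Both $H$ and $M_0$ are integers. The free parameters are a real number $S\ge S_0$ and an integer $M\ge C_*S$.

**The directions.** In $L^2(\mathbb R)$, let $\Gamma(t)$ be the unit vector $x\mapsto(2/\pi)^{1/4}e^{-(x-t)^2}$, and let $u(t)=\Gamma'(t)$. We keep the notation $v^Tw$ for the inner product. Since $\Gamma(t)^T\Gamma(t+\tau)=e^{-\tau^2/2}$,

$$u(t)^Tu(t+\tau)=K(\tau):=(1-\tau^2)e^{-\tau^2/2}.$$

Put $W(\tau)=-K'(\tau)=\tau(3-\tau^2)e^{-\tau^2/2}$. Elementary calculus gives

$$W'\ge\tfrac54\ \text{ for }|\tau|\le\tfrac12;\qquad K\le\tfrac23\ \text{ and }\ 1-K+2\min\{W,0\}\ge\tfrac15\ \text{ for }\tau\ge\tfrac12. \tag{16}$$

For the last inequality, note that $W\ge0$ on $[0,\sqrt3]$, while $K<0$ and $W\ge-2/5$ beyond $\sqrt3$.

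**The points.** Let $R_0=1$ and $Q=2HM$. For $l\ge0$, define

$$M_l=\min\{M_0+l,M\},\quad \omega_l=\frac1{M_l},\quad H_l=H\lceil S\omega_l\rceil,\quad R_{l+1}=e^{-A\omega_l}R_l,\quad \bar p_l=SR_l\omega_l .$$

Note that $M_lH_l\le Q$ and $H_{l+1}\le H_l\le2H_{l+1}$.

Split the indices $k\ge3$ into consecutive *rounds* $l=0,1,\ldots$. Round $l$ consists of $4M_l$ consecutive groups, called *corners*, of sizes

$$\underbrace{1,H_l,1,H_l,\ldots,1}_{2M_l+1},\ \underbrace{H_l,2H_l,\ldots,M_lH_l,\ldots,2H_l,H_l}_{2M_l-1}.$$

Set $t_2=0$. If $k$ lies in a corner of size $n_k$ in round $l$, put $\phi_k=\omega_l/n_k$ and $t_k=t_{k-1}+\phi_k$. Thus each round covers a $t$-interval of length four.

Put $u_k=u(t_k)$ for $k\ge2$. Adjoin a unit vector $\hat e$ orthogonal to $L^2(\mathbb R)$, and let $u_1=\sqrt{1-Q^{-2}}\,u_2+\hat e/Q$. The step lengths are $\ell_1=\ell_2=1$ and

$$\ell_k=\begin{cases}R_l\omega_l,&\text{if $k$ is the last index of its corner (a long step)},\\ R_l\omega_l/Q^2,&\text{otherwise (a short step)}.\end{cases}$$

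They are summable, and we set $x_k=-\sum_{i\ge k}\ell_iu_i$.

Let $\chi_k$ be the angle between $u_{k-1}$ and $u_k$. For $k\ge3$,

$$\sin\chi_k=\sqrt3\,\phi_k(1+O(\phi_k^2)),\qquad \cos\chi_k\ge e^{-2\phi_k^2}.$$

**The gradients.** Suppose that $d_{k-1}$ is a positive multiple of $u_{k-1}$. For $p>0$ and $0\le q\le\frac\sigma2\min\{p,p_{k-1}\}$, consider

$$g_k=\xi_ku_{k-1}-D_ku_k,\qquad \xi_k=\frac{p\cos\chi_k-q}{\sin^2\chi_k},\qquad D_k=\frac{p-q\cos\chi_k}{\sin^2\chi_k}>0. \tag{17}$$

Then $-g_k^Tu_k=p$ and $-g_k^Tu_{k-1}=q$, so Eq. (4) holds. Also, $\|g_k\|\le p/\sin\chi_k$, with equality if $q=0$. Call $(p,q)$ *admissible* if Eqs. (2) and (5) give $d_k=D_ku_k$.

**Lemma 4.2**

**(a)** Let $0<\zeta\le1$, and suppose that $\mu_k\|g_{k-1}\|\le\zeta\|g_k\|/2$ at $(p,q)=((1+\zeta)p_{k-1},0)$. Then $(p,0)$ is admissible for some $p\in[p_{k-1}\cos\chi_k,(1+\zeta)p_{k-1}]$.

**(b)** Suppose that $a_{k-1}=\|g_{k-1}\|^2$, $0<p\le p_{k-1}\cos\chi_k$, and

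$$\sigma\|g_{k-1}\|\ge\max\Big\{\frac{4p_{k-1}}{\sin\chi_k},\ \frac{8p_{k-1}(p_{k-1}-p)}{\ell_{k-1}\sin^2\chi_k}\Big\}. \tag{18}$$

Then $(p,q)$ is admissible for some $q\in[0,\sigma p/2]$.

**Proof.** Admissibility means that $B_k=\xi_kp_{k-1}$. We have $r_k=q/p_{k-1}$ and $\|g_k\|^2=D_kp-\xi_kq$. By Eq. (7), admissibility is therefore equivalent to

$$\Psi(p,q):=\xi_kp_{k-1}-D_kp+h_k-\mu_kr_ka_{k-1}=0 .$$

The function $\Psi$ is continuous because $\|y_{k-1}\|\ge p_{k-1}-q>0$. Moreover,

$$\Psi(p,0)=\|g_k\|^2\Big(\frac{p_{k-1}\cos\chi_k}p-1\Big)+h_k,$$

which is nonnegative for $p\le p_{k-1}\cos\chi_k$.

In (a), we have $h_k\le\zeta\|g_k\|^2/2$ at $p=(1+\zeta)p_{k-1}$, so $\Psi\le0$ there.

In (b), take $q=\sigma p/2$. Eq. (18) gives $r_k\|g_{k-1}\|\ge2\|g_k\|$. In particular, $\|y_{k-1}\|\le2\|g_{k-1}\|$ and $\mu_k\|g_{k-1}\|\ge\ell_{k-1}/2$. Hence

$$\mu_kr_ka_{k-1}-h_k\ge\frac{\ell_{k-1}r_k\|g_{k-1}\|}4\ge\frac{p(p_{k-1}-p)}{\sin^2\chi_k}\ge\xi_kp_{k-1}-D_kp,$$

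so again $\Psi\le0$. The intermediate value theorem proves both claims. ∎

The following lemma chooses the gradients so that $p_k$ stays close to $\bar p_l$. Put $\epsilon_0=2A(\omega_0+1/S)$, which we may assume is less than $1/100$.

**Lemma 4.3** Let $p_1=S/\cos\chi_2$ and $g_1=-p_1u_1$. There are admissible pairs $(p_k,q_k)$, starting with $(p_2,q_2)=(S,0)$, such that

$$|\ln(p_k/\bar p_l)|\le2\epsilon_0\quad\text{for all $k$ in round $l$}. \tag{19}$$

Whenever $n_k>1$, we have $q_k=0$ and

$$-2\phi_k^2\le\ln(p_k/p_{k-1})\le\zeta_k. \tag{20}$$

Here $\zeta_k=4/(SQ^2)$ if step $k-1$ is short, and $\zeta_k=C_0\omega_l/S$ if it is long, where $C_0$ is an absolute constant.

**Proof.** For $k=2$, the pair $(S,0)$ gives $g_2\perp g_1$, so $h_2=0$ and $\Psi=0$. Also, $\|g_2\|=SQ$. For $k=3$, apply Lemma 4.2(b) with $p=\bar p_0$. The right side of Eq. (18) is $O(S^2M_0^2)$, so that condition holds when $C_*$ is large.

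Now let $k\ge4$ lie in round $l$, and assume Eq. (19) for the earlier indices. There are two cases.

**Case 1:** $n_k=1$ and $p_{k-1}>\bar p_l$. Apply Lemma 4.2(b) with

$$p=p_{k-1}\exp\big(-2A\omega_l(\omega_l+1/S)\big)\le p_{k-1}\cos\chi_k .$$

The preceding corner has size $H_l$ or $H_{l-1}$. Thus $q_{k-1}=0$, $a_{k-1}=\|g_{k-1}\|^2$ and $\|g_{k-1}\|\asymp p_{k-1}H_l/\omega_l$. Since $\ell_{k-1}\asymp p_{k-1}/S$, the right side of Eq. (18) is $O(Ap_{k-1}(1+S\omega_l)/\omega_l)$. As $H_l\ge H(1+S\omega_l)/2$, that condition holds when $H$ is large compared with $A/\sigma$.

**Case 2:** All other indices. We apply Lemma 4.2(a) with $\zeta=\zeta_k$, which gives Eq. (20). Its hypothesis must be checked at $p=(1+\zeta_k)p_{k-1}$.

After a short step, $\|g_{k-1}\|\le\|g_k\|$ and $\mu_k\le\ell_{k-1}/p_{k-1}\le2/(SQ^2)$, as required.

After a long step, we claim that $\|y_{k-1}\|\ge cSR_lH_l$. If one of the two corners has size one, its gradient has norm $O(SR_l)$ and the other has norm $\asymp SR_lH_l$, so the claim holds. Otherwise, both corners lie in round $l$, their sizes differ by $H_l$, and

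$$\|g_k\|-\|g_{k-1}\|=\frac{p_{k-1}}{\sqrt3\,\omega_l}\big((1+\zeta_k)n_k-n_{k-1}+O(1)\big).$$

The claim follows because $\zeta_kn_k\le C_0H_l/S\le H_l/4$. Since also $\|g_{k-1}\|/\|g_k\|=O(H_l)$, we obtain $\mu_k\|g_{k-1}\|/\|g_k\|=O(\omega_l/S)$. This estimate fixes $C_0$.

It remains to propagate Eq. (19). Within round $l$, the Case 2 steps together raise $\ln p_k$ by at most $(4C_0+16)/S\le A/S$. They lower it by at most $2\sum\phi_k^2\le8\omega_l\le A\omega_l$. Also,

$$A\omega_l\le\ln(\bar p_l/\bar p_{l+1})\le(A+1)\omega_l .$$

Let $\Delta_l=\ln(p_k/\bar p_l)$, where $k$ is the last index of round $l-1$. For $l=0$, take $k=3$, so that $\Delta_0=0$. Suppose that $|\Delta_l|\le\epsilon_0$. A Case 1 step lowers $p_k$ but leaves $\ln(p_k/\bar p_l)\ge-\epsilon_0$. Hence, throughout the round,

$$-\epsilon_0-A\omega_l\le\ln(p_k/\bar p_l)\le\epsilon_0+A/S .$$

This gives Eq. (19) and $\Delta_{l+1}\ge-\epsilon_0$.

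The round has at least $M_l$ corners of size one with $k\ge4$. If Case 1 applies at all of them, then

$$\Delta_{l+1}\le\Delta_l+A/S+(A+1)\omega_l-2A(\omega_l+1/S)\le\Delta_l .$$

Otherwise, $p_{k-1}\le\bar p_l$ at one of them, and $\Delta_{l+1}\le A/S+(A+1)\omega_l\le\epsilon_0$. ∎

**The values.** Define $f_k=\frac12\sum_{i\ge k}p_i\ell_i$. Then Eq. (3) holds for every $\delta<1/2$. The following lemma provides the inequalities needed for interpolation.

**Lemma 4.4** For all $i,j\in\{1,2,\ldots,\infty\}$,

$$\mathcal B_{ij}\ge\frac cA\Big(S\|x_i-x_j\|^2+\frac{\|g_i-g_j\|^2}{SQ^2}\Big). \tag{21}$$

**Proof.** We first establish three sets of estimates.

*Sizes.* For $k$ in round $l$,

$$f_k\asymp SR_l^2/A,\qquad \|x_k\|=O(R_l),\qquad \|g_k\|=O(SQR_l). \tag{22}$$

Indeed, round $l$ decreases $f_k$ by $\asymp SR_l^2\omega_l\asymp S(R_l^2-R_{l+1}^2)/A$. Its long steps form a Riemann sum, and its short steps have total length $O(R_l\omega_l)$. Hence its steps between parameters $t$ and $t'$ add up to $R_l(\Gamma(t')-\Gamma(t))+O(R_l\omega_l)$. Summation by parts over the rounds bounds $\|x_k\|$, because $\sum_{l'\ge l}R_{l'}\omega_{l'}=O(R_l)$. The gradient bound follows from $n_k\le Q$.

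*Gradient increments.* For $k$ in round $l$,

$$\|y_k\|=O(\bar p_l)\ \text{ on a short step},\qquad \|y_k\|=O(Q\bar p_l)\ \text{ on a long step}. \tag{23}$$

Inside a corner of size greater than one, $\phi$ and $\chi$ are constant and $g_k=p_kV(t_k)$, where

$$V(t)=\frac{\cos\chi\;u(t-\phi)-u(t)}{\sin^2\chi}=-\frac{u'(t)}{3\phi}+O(1),\qquad \|V'(t)\|=O(1/\phi).$$

On a short step, Eq. (20) and $1/\phi\le Q^2$ give $p_{k+1}/p_k=1+O(\phi)$. This proves the first bound.

On a long step between two such corners, $p_{k+1}/p_k=1+O(\omega_l)$. The two sizes differ by $H_l$ and are at most $H_l/\omega_l$. Thus $\|y_k\|=O(\bar p_lH_l/\omega_l)=O(Q\bar p_l)$. If one of the corners has size one, both gradients already have norm $O(\bar p_lH_l/\omega_l)$.

*Directional derivatives.* For $j$ in round $l$, put $\psi_j(t)=-g_j^Tu(t)$ and $\gamma_j=\xi_j\phi_j$. Then $\gamma_j\asymp\bar p_l/\phi_j\ge SR_l$. By Eq. (17),

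$$\psi_j(t_j+\tau)=\xi_j\big(K(\tau)-K(\tau+\phi_j)\big)+\frac{p_j+q_j}{1+\cos\chi_j}K(\tau).$$

Consequently,

$$\psi_j(t_j+\tau)=\gamma_j\big(W(\tau)+O(\omega_0e^{-|\tau|})\big),\qquad \psi_j'(t_j+\tau)=\gamma_j\big(W'(\tau)+O(\omega_0)\big). \tag{24}$$

The long steps have mesh at most $\omega_0$ in $t$. The short steps of a corner together are at most $1/Q$ times as long as its long step. If $t$ belongs to round $l'$, then $|\ln(R_{l'}/R_l)|\le A\omega_0(1+|t-t_j|/4)$. The exponential decay in Eq. (24) therefore allows us to compare $\sum\ell_k\psi_j(t_k)$ with $\gamma_jR_l\int W$, uniformly in the range of summation. For $3\le i\le\infty$, with $t_\infty=\infty$, this gives

$$g_j^T(x_j-x_i)=\gamma_jR_l\big(1-K(t_i-t_j)+O(A\omega_0)\big). \tag{25}$$

We now prove Eq. (21) for $i\ne j$. If $j=\infty$, then $\mathcal B_{ij}=f_i$, and Eq. (22) suffices for $i\ge3$. Three cases remain.

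**Case 1:** $i\ge3$, $3\le j<\infty$ and $|t_i-t_j|>1/2$. For large $A$, Eqs. (16), (22) and (25) give

$$g_j^T(x_j-x_i)\ge\gamma_jR_l/4\ge2f_j .$$

Hence $\mathcal B_{ij}\ge f_i+f_j$, and Eq. (22) gives Eq. (21).

**Case 2:** $3\le i,j<\infty$ and $|t_i-t_j|\le1/2$. We have

$$\mathcal B_{ij}=\sum_{k=j}^{i-1}\ell_k\Big(\psi_j(t_k)-\frac{p_k}2\Big)\ \text{ if }i>j,\qquad \mathcal B_{ij}=\sum_{k=i}^{j-1}\ell_k\Big(\frac{p_k}2-\psi_j(t_k)\Big)\ \text{ if }i<j .$$

By Eq. (19), $p_j$ and all the $p_k$ in these sums lie in $[0.9\bar p_l,1.1\bar p_l]$. Moreover, $\psi_j(t_j)=p_j$ and $\psi_j(t_{j-1})=q_j\le p_j/4$. By Eqs. (16) and (24), $\psi_j'\ge\gamma_j$ on $[t_j-\frac12,t_j+\frac12]$. Thus each bracket is at least

$$c\,\bar p_l\big(1+|t_k-t_j|/\phi_j\big).$$

Suppose that $i$ and $j$ belong to the same corner, and let $v=|i-j|$. The steps between them have length $\bar p_l/(SQ^2)$. With Eq. (23), we obtain

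$$\mathcal B_{ij}\ge\frac{cv^2\bar p_l^2}{SQ^2},\qquad \|x_i-x_j\|\le\frac{v\bar p_l}{SQ^2},\qquad \|g_i-g_j\|=O(v\bar p_l).$$

Otherwise, there are $v\ge1$ long steps and at most $(v+1)Q$ short steps between them. The long steps have length $\asymp\bar p_l/S$, and their spacing in $t$ is $\asymp\omega_l\ge\phi_j$. Therefore,

$$\mathcal B_{ij}\ge\frac{cv^2\bar p_l^2}S,\qquad \|x_i-x_j\|=O\Big(\frac{v\bar p_l}S\Big),\qquad \|g_i-g_j\|=O(vQ\bar p_l).$$

Each set of estimates implies Eq. (21).

**Case 3:** $\min\{i,j\}\le2$. All points have norm $O(1)$, and all gradients have norm $O(SQ)$. It is enough to prove that $\mathcal B_{ij}\ge S/4$.

Suppose first that $j<i$. Then $-g_j^Tu_k=SK(t_k)$ for $k\ge2$, and so

$$\mathcal B_{ij}\ge\frac S2+S\sum_{3\le k<i}\ell_kK(t_k)-f_3 .$$

As in Eq. (25), the sum equals $\int_0^{t_i}K+O(A\omega_0)$. Since $\int_0^tK=te^{-t^2/2}\ge0$ and $f_3=O(S/A)$, the claim follows.

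Suppose next that $i<j$, so that $f_i-f_j\ge S/2$. For $j=2$ and $j=\infty$, we have $\mathcal B_{ij}=f_i-f_j$. For every other $j$, we have $g_j^T(x_3-x_i)=-b\,\psi_j(0)$ for some $b\in[1,2]$. If $t_j\le1/2$, then $\psi_j(0)\le q_j\le S\omega_0$, and

$$\mathcal B_{ij}\ge\mathcal B_{3j}+S/2-2q_j\ge S/4 .$$

If $t_j>1/2$, Eqs. (16), (24) and (25), with $1\le1/R_l\le e^{A\omega_0t_j/4}$, give

$$g_j^T(x_j-x_i)=\gamma_jR_l\big(1-K(t_j)+bW(t_j)+O(A\omega_0)\big)\ge0 .$$

Hence $\mathcal B_{ij}\ge S/2$. ∎

**Proof of Theorem 4.2.** Since $L\ge2m$, the right side of Eq. (13) is at most

$$2m\|x_i-x_j\|^2+\frac2L\|g_i-g_j\|^2 .$$

Let $c_1$ be the constant $c/A$ in Eq. (21). Choose

$$S=C_2m,\quad C_2=\max\{2/c_1,\ S_0/m_0\},\qquad M=\lfloor c_2\sqrt\kappa\rfloor,\quad c_2^2=\frac{c_1}{8C_2H^2}.$$

Then $c_1S\ge2m$ and $SQ^2\le c_1L/2$. The hypothesis $\sqrt\kappa\ge Cm$ ensures that $M\ge C_*S$. Thus Eq. (21) implies Eq. (13).

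Apply Lemma 4.1 to the indices $1,\ldots,N+1,\infty$ in the span of $x_1,u_1,\ldots,u_{N+1}$. By Lemma 4.3, the points $x_1,\ldots,x_{N+1}$ form a run of Algorithm 1 on the resulting function.

Each round with $M_l=M$ contains at least $M^2$ indices. Hence, if $N+1$ lies in round $l$,

$$\ln(1/R_l)=A\sum_{l'<l}\omega_{l'}\le A(\ln M+N/M^3).$$

The result follows from Eq. (22), $f_1=O(S)$ and $M\ge c_2\sqrt\kappa/2$. For $N=1$, it follows from $f_2\ge S/2$. ∎

**Proof of Theorem 2.1.** Theorem 3.1 gives the upper bounds. For the lower bounds, a family of runs with $F_{N+1}\ge L^{-C}e^{-CN/T}F_1$ shows that

$$\mathcal N(\varepsilon)\ge\frac{T}{2C}\ln\frac1\varepsilon\quad\text{for }\varepsilon\le L^{-2C}.$$

Since $\mathcal F_{L/2,L}\subset\mathcal F_{m,L}$, Theorem 4.1 gives this bound with $T=L$ for both methods. If $\sqrt\kappa\ge Cm$, Theorem 4.2 and $\kappa\le L/m_0$ give it with $T=\kappa^{3/2}$ for Algorithm 1. Otherwise, $\kappa^{3/2}\le CL$, and the first bound suffices. ∎

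## 5- Conclusions

Under Assumption 1, the AZHS method converges linearly, and its worst-case cost per digit has exact order $L+\kappa^{3/2}$. No refinement of the analysis in [7] can therefore reach the order $\kappa$ of steepest descent. The restart test makes the cost proportional to $L$ even when $\kappa=2$. Rescaling $f$ so that $m=1$ leaves the order $\kappa^{3/2}$, and deleting the Dai–Liao term then lowers it to $\kappa$.

The second example uses specially chosen SWP steps and a dimension that grows with the number of iterations. We have not determined the sharp order in a fixed dimension or for exact steps alone. The results concern formula (5), and they do not cover the three-case variant used for the numerical tests in [7].
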